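# SHARP LIMITS OF ACCURACY FOR SOLVING RANDOM PRIMAL AND DUAL LINEAR PROGRAMMING PROBLEMS WITH APPROXIMATE DATA

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the accuracy of the pointwise residual method can be improved on a random linear programming problem. The problem has a square Gaussian matrix, a planted nondegenerate solution and $N$ primal and dual variables. The data errors are at most $\delta$ in the cost vector and the right-hand side, and at most $\delta/N$ in the matrix. For large $N$ and $\delta$ below a small constant, the following holds with probability close to one. The worst-case root-mean-square error of the method has order $\min\{N^2\delta,\delta^{1/3}\}$. Any given method has error at least of order $\min\{N\delta,\delta^{1/2}\}$, even if it knows the matrix, the cost vector and the optimal basis. One additional linear program attains this bound. The Hoffman constant in the known estimate for the method has order $N^{5/2}$.

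2020 *Mathematics subject classification*: primary 90C05; secondary 90C31, 60B20.

*Keywords and phrases*: linear programming, approximate data, pointwise residual method, Hoffman constant, lower bounds, random matrices.

## 1. Introduction

Small errors in the data of a linear programming (LP) problem can change its solution greatly, and regularization methods were developed to overcome this [16]. Ivanitskiy, Ejov and Vasilyev [11] proposed a pointwise residual method that treats the primal and dual problems together by means of one auxiliary LP problem. For every solvable problem its error is $O(\delta)$, where $\delta$ is the error level of the data. They note that this order cannot be improved, and ask for an accurate estimate of the Hoffman constant $M$ on which their bound depends.

Hoffman's constant [10] has exact characterizations for a given system [12] and for the solution map of a given LP problem [2]. These do not show its typical size. For random problems, Spielman and Teng [14] bounded the accuracy needed to identify the optimal basis, and Friedlander et al. [7] studied the threshold of exact regularization. Closest to our setting is the work of Xiong. He expressed a primal–dual condition measure through the optimal basis [20], and bounded it polynomially [21] in a random model going back to Todd [17]. We know of no earlier estimate in this model for the error of the residual method, and no lower estimate that applies to arbitrary methods.

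In this paper we obtain both, with matching upper bounds, for a Gaussian version of Todd's model. There are $N$ variables, the errors in the vectors are at most $\delta\le\delta_0$, and those in the matrix are at most $\delta/N$. With probability close to one, the worst-case root-mean-square error has the following order.

| Range of $\delta$ | Pointwise residual method | Best possible |
|---|---|---|
| $\delta\le N^{-3}$ | $N^2\delta$ | $N\delta$ |
| $N^{-3}\le\delta\le N^{-2}$ | $\delta^{1/3}$ | $N\delta$ |
| $N^{-2}\le\delta\le\delta_0$ | $\delta^{1/3}$ | $\delta^{1/2}$ |

Thus the linear law describes the residual method only for very small errors, and there its constant can be reduced by a factor of order $N$ and no more. At a fixed error level in high dimension, the exponent $1/3$ can be raised to $1/2$ and no further.

Our upper estimates use Gordon's theorem [8] in the manner of Chandrasekaran et al. [3]. The lower estimate for all methods is a packing argument of the kind associated with Fano's inequality. A cubic relation between excess cost and distance from the optimum, which underlies the exponent $1/3$, was predicted for random matching problems by Aldous and Percus [1].

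## 2. Pointwise residual method and the model problem

Consider the dual pair
$$\langle c,u\rangle\to\inf,\quad u\in R^n_+,\ Bu\le d;\qquad -\langle d,v\rangle\to\sup,\quad v\in R^p_+,\ c+B^Tv\ge0. \tag{2.1}$$
Put $N=n+p$, $w=(u,v)$, $q=(c,d)$ and
$$s(w)=(c+B^Tv,\ d-Bu)=Sw+q,$$
where $S$ is skew-symmetric. The solution set is $W=\{w\ge0\mid s(w)\ge0,\ \langle q,w\rangle\le0\}$. Let $f_*=\min_W\|w\|_1$, and let $W_*$ be the set of minimizers. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\rho$ for Euclidean distance and $\mathbf 1$ for a vector of ones.

Approximate data are *admissible* if
$$\|\tilde q-q\|_\infty\le\delta,\qquad |\tilde b_{ij}-b_{ij}|\le\Delta_{ij}, \tag{2.2}$$
where the levels $\delta>0$ and $0\le\Delta_{ij}\le\delta/N$ are fixed and known. The pointwise residual method [11] minimizes $\|w\|_1$ over
$$W(\sigma)=\{w\ge0\mid \tilde Bu-\tilde d\le\Delta u+\delta\mathbf 1,\ -\tilde B^Tv-\tilde c\le\Delta^Tv+\delta\mathbf 1,\ \langle\tilde q,w\rangle\le\delta\|w\|_1\}.$$
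Denote the set of minimizers by $W_*(\sigma)$. Since $W\subseteq W(\sigma)$, they satisfy $\|w\|_1\le f_*$. By [11, Theorem 3.2], their distance from $W_*$ is $O(\delta)$ for each fixed solvable problem. That proof uses Hoffman's inequality
$$\rho(w,W_*)\le M\max\{(\|w\|_1-f_*)^+,\ \|(-s(w))^+\|_\infty,\ \langle q,w\rangle^+\},\qquad w\ge0. \tag{2.3}$$
We let $M$ be the least constant in (2.3).

**Model problem.** Let $n=p=2k$, so that $N=4k$. The matrix
$$B=\begin{bmatrix}A&A'\\A''&A'''\end{bmatrix}$$
has $k\times k$ blocks and independent normal entries of mean $0$ and variance $1/k$. Independently of $B$, take independent vectors $a,b,\alpha,\beta$, uniform on $[0,1]^k$, and put
$$u_*=(a,0),\quad v_*=(\alpha,0),\quad d=Bu_*+(0,b),\quad c=-B^Tv_*+(0,\beta). \tag{2.4}$$
By complementary slackness, almost surely $W=W_*=\{w_*\}$, where $w_*=(u_*,v_*)$. Also $f_*\le2k$. The substitution $(B,d,c)\mapsto(-B^T,c,d)$ exchanges the primal and dual problems and preserves their distribution.

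A *method* $R$ is a Borel map from approximate data to $R^N$. Its error is
$$E(R)=N^{-1/2}\sup\|R(\tilde B,\tilde d,\tilde c)-w_*\|,$$
where the supremum is over admissible data. For a method with several possible outputs, it is also over the outputs.

Throughout, $\eta\in(0,1)$ is arbitrary, $N\ge N_0(\eta)$ and $0<\delta\le\delta_0(\eta)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ conceal positive constants depending only on $\eta$. An assertion is *likely* if, for every $\eta$, these constants and thresholds can be chosen so that it has probability at least $1-\eta$. A conjunction of a fixed number of likely assertions is likely.

Suppose that $w\ge0$ and $s'=s(w)+\bar e\ge0$, where $\|\bar e\|_\infty\le\tau$. Skew-symmetry gives
$$\bar\gamma:=\langle w,s(w_*)\rangle+\langle w_*,s'\rangle=\langle q,w\rangle+\langle w_*,\bar e\rangle. \tag{2.5}$$
Write $u=(a+z,y)$. Let $t$ and $e$ be the parts of $s'$ and $\bar e$ that belong to the first $k$ rows of $B$. Put
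$$x=(y,t),\qquad D=[A'\ \ I],\qquad \omega=(\beta,\alpha),\qquad \gamma=\langle\omega,x\rangle.$$
Then, with $\lambda=0$,
$$Az+Dx=e+\lambda\mathbf 1,\qquad z\ge-a,\quad x\ge0,\quad\|e\|_\infty\le\tau. \tag{2.6}$$
We shall also need this system with $\lambda>0$. Here $A$, $D$, $a$ and $\omega$ are independent. The vector $v$ gives a second system with the same distribution, and $\bar\gamma$ is the sum of the two nonnegative values of $\gamma$.

## 3. Auxiliary estimates

For a bounded set $T$, put $\operatorname{rad}T=\sup_T\|x\|$ and $\operatorname{wid}T=\mathbb E\sup_T\langle g,x\rangle$, where $g$ is a standard Gaussian vector. Let $\nu_1\le\dots\le\nu_k$ be the singular values of $A$. We use the following known facts, in which $G$ is a standard Gaussian matrix with $l$ rows, $h>0$, and $C_1>1$ is an absolute constant.

**(F1)** [4] If $G$ has $r\ge l$ columns, its singular values differ from $\sqrt r$ by at most $\sqrt l+h$, with probability at least $1-2e^{-h^2/2}$.

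**(F2)** [8, 19] For fixed matrices $F$ and $H$,
$$\mathbb E\sup_T\|FGx\|\le\|F\|_F\operatorname{rad}T+\|F\|\operatorname{wid}T,\qquad \operatorname{wid}(HT)\le\|H\|\operatorname{wid}T.$$
Each of the following has probability at least $1-e^{-h^2/2}$. If $\operatorname{rad}T\le1$, then $\sup_T\|Gx\|\le\sqrt l+\operatorname{wid}T+h$. If $T$ lies in the unit sphere, then $\inf_T\|Gx\|\ge\sqrt{l-1}-\operatorname{wid}T-h$.

**(F3)** [9, Proposition 10.2] If $A_1$ consists of $k-m$ fixed columns of $A$, where $2\le m\le k-2$, then its pseudoinverse satisfies
$$\mathbb E\|A_1^\dagger\|_F^2\le k^2/(m-1),\qquad \mathbb E\|A_1^\dagger\|\le3k/m.$$
By interlacing, also $\mathbb E\sum_{j>m}\nu_j^{-2}\le k^2/(m-1)$.

**(F4)** [5, 15] We have $\mathbb P(\nu_1\le h/k)\le C_1h$. For $j\le k/2$, the inequalities $j/(C_1k)\le\nu_j\le C_1j/k$ hold with probability at least $1-C_1e^{-j^2/C_1}$.

**(F5)** [6] On a uniformly distributed subspace of $R^k$ of dimension at most $k/C_1$, the inequality $\|y\|_1\ge\frac12\sqrt k\,\|y\|$ holds with probability at least $1-C_1e^{-k/C_1}$.

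For an integer $1\le m\le k$ and $x\ge0$, put
$$\varepsilon=\frac mk,\qquad [x]_m=\|x\|+\frac{\langle\omega,x\rangle}{\varepsilon\sqrt m},\qquad \Theta=\varepsilon+\frac\tau\varepsilon+\frac{\gamma}{\varepsilon^2k}.$$
For $\mu>0$ and $x\ge0$,
$$\langle g,x\rangle\le\|(g-\mu\omega)^+\|\,\|x\|+\mu\langle\omega,x\rangle. \tag{3.1}$$
The function $\varphi(h)=\mathbb E((g_1-h)^+)^2$ has $\varphi(0)=1/2$ and $\int_0^\infty\varphi=\frac13\sqrt{2/\pi}<0.27$. Hence
$$\mathbb E\sum_{i=1}^{2k}\varphi(\mu\omega_i)\le0.54\,k/\mu. \tag{3.2}$$

**LEMMA 3.1.** *Let $F$ be a random matrix with $k$ columns, independent of $(D,\omega)$, whose distribution is invariant under right multiplication by orthogonal matrices. It is likely that*
$$\|FDx\|\lesssim k^{-1/2}(\|F\|_F+\sqrt m\,\|F\|)\,[x]_m\quad\text{for all }x\ge0.$$

**PROOF.** Let $X=\{x\ge0\mid[x]_m\le1\}$. By (3.1) and (3.2) with $\mu=1/\varepsilon$, the mean of $\operatorname{wid}X$ over $\omega$ is at most $2\sqrt m$.

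We may replace $F$ by $FO$, where $O$ is an independent Haar orthogonal matrix, and compare $O$ with a Gaussian matrix as in [18]. A $k\times k$ standard Gaussian matrix factors as $G=O(G^TG)^{1/2}$ with independent factors. The mean of the second factor is $\kappa_k\sqrt k\,I$, with $\kappa_k$ bounded away from zero. Jensen's inequality and (F2) give
$$\mathbb E_O\sup_X\|FODx\|\le\frac{\|D\|}{\kappa_k\sqrt k}\,(\|F\|_F+\|F\|\operatorname{wid}X).$$
Divide by $\|F\|_F+\sqrt m\|F\|$, average using $\mathbb E\|D\|\le3$, and apply Markov's inequality. □

Split the columns of $A$ into $A_2$, which corresponds to the $m$ smallest components of $a$, and $A_1$, which contains the rest. Split $z$ and $a$ in the same way. Put $\varepsilon_0=1/40000$.

**LEMMA 3.2.** *There is an absolute constant $C_0$ with the following property. If $m\le\varepsilon_0k$, then with probability at least $1-C_0/m$ every solution of (2.6), for any $\tau\ge0$ and $\lambda\ge0$, satisfies*
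$$\|z_2\|+\|x\|+\lambda\sqrt k\le C_0\sqrt m\,\Theta.$$

**PROOF.** We may assume that $m$ exceeds a large absolute constant. Put $\mu=20/\varepsilon$. By (3.2) and Chebyshev's inequality, with probability $1-O(1/m)$,
$$\sum_i\varphi(\mu\omega_i)\le0.06m,\qquad\#\{i\mid\omega_i<\varepsilon\}\le3m,\qquad\|a_2\|\le2\varepsilon\sqrt m.$$
Fix such $a$ and $\omega$. Put $u_2=a_2+z_2\ge0$ and
$$\xi=(u_2,y,t,\lambda\sqrt k),\qquad\Psi\xi=(u_2,\ y,\ t-\lambda\mathbf 1).$$
Let $\mathcal C$ be the cone of all nonnegative vectors $\xi$ of this form with $\langle\omega,x\rangle\le\varepsilon\sqrt m\,\|\xi\|/400$.

Take a unit vector $\xi\in\mathcal C$. Applying (3.1) with $\mathbf 1$ in place of $g$ and $1/\varepsilon$ in place of $\mu$ gives $\langle\mathbf 1,t\rangle\le2\sqrt m$. Thus
$$\|\Psi\xi\|^2=1-2\lambda\langle\mathbf 1,t\rangle\ge1-4\sqrt\varepsilon\ge0.98.$$
Moreover,
$$\langle g,\Psi\xi\rangle\le\|(g-\mu(0,\omega))^+\|+0.05\sqrt m+k^{-1/2}|\langle g',\mathbf 1\rangle|,$$
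where $g'$ consists of the last $k$ components of $g$. The right-hand side has mean at most $\sqrt{0.56m}+0.05\sqrt m+1$. Therefore the set
$$T=\{\Psi\xi/\|\Psi\xi\|\mid0\ne\xi\in\mathcal C\}$$
satisfies $\operatorname{wid}T\le0.85\sqrt m$.

The kernel of $A_1^T$ is a uniformly distributed $m$-dimensional subspace, independent of $A_2$ and $A'$. Realize it as the row space of an $m\times k$ standard Gaussian matrix $\Gamma$, also independent of $A_2$ and $A'$. Put $P=(\Gamma\Gamma^T)^{-1/2}\Gamma$. Then $PA_1=0$ and $PP^T=I$, so that
$$G=[\sqrt kPA_2\ \ \sqrt kPA'\ \ \Gamma]$$
is a standard Gaussian matrix.

By (F1) and (F2), the following hold with probability $1-O(1/m)$ for all $\theta\in T$, where $\theta'$ denotes the last $k$ components:
$$\|G\theta\|\ge0.1\sqrt m,\qquad\|\Gamma\theta'\|\le2\sqrt m,$$
$$\|\sqrt k(\Gamma\Gamma^T)^{-1/2}-I\|\le3\sqrt\varepsilon,\qquad\|\sqrt kPA_2\|\le3\sqrt m.$$
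Consequently,
$$\|\sqrt kP[A_2\ \ A'\ \ I]\theta\|\ge(0.1-6\sqrt\varepsilon)\sqrt m\ge0.05\sqrt m,\qquad\theta\in T.$$

Every solution of (2.6) satisfies $P[A_2\ A'\ I]\Psi\xi=P(e+A_2a_2)$. If $\xi\in\mathcal C$, it follows that
$$0.04\sqrt m\,\|\xi\|\le\tau k+6\varepsilon m=m(\tau/\varepsilon+6\varepsilon).$$
If $\xi\notin\mathcal C$, then $\|\xi\|<400\gamma/(\varepsilon\sqrt m)=400\sqrt m\,\gamma/(\varepsilon^2k)$. Finally, $\|z_2\|\le\|u_2\|+2\varepsilon\sqrt m$. □

Let $m_0=m_0(\eta)$ be large enough to make the conclusion of Lemma 3.2 likely for $m\ge m_0$.

**LEMMA 3.3.** *Each of the following is likely to hold for all solutions of (2.6) with $\lambda=0$ and any $\tau\ge0$:*

(a) $\|x\|\lesssim k\gamma$ *and* $\|z\|\lesssim k^{3/2}(\tau+\gamma)$;

(b) *for a given $m$ with $m_0\le m\le\varepsilon_0k$,* $[x]_m\lesssim\sqrt m\,\Theta$ *and* $\|z\|\lesssim\sqrt k\,\Theta$.

**PROOF.** (a) It is likely that $\min_i\omega_i\gtrsim1/k$, which gives $[x]_1\lesssim k\gamma$. By (F4), and (F3) with $m=2$, it is likely that $\|A^{-1}\|_F\lesssim k$. Apply Lemma 3.1 with $F=A^{-1}$ and $m=1$ to $z=A^{-1}e-A^{-1}Dx$.

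(b) Lemma 3.2 bounds both $[x]_m$ and $\|z_2\|$ by a multiple of $\sqrt m\,\Theta$. By (F3), it is likely that $\|A_1^\dagger\|_F\lesssim k/\sqrt m$ and $\|A_1^\dagger\|\lesssim1/\varepsilon$. By (F2) and Lemma 3.1, it is then likely that
$$\|A_1^\dagger A_2\|\lesssim\varepsilon^{-1/2},\qquad\|A_1^\dagger Dx\|\lesssim\varepsilon^{-1/2}[x]_m.$$
Hence $z_1=A_1^\dagger(e-A_2z_2-Dx)$ satisfies
$$\|z_1\|\lesssim\sqrt k\,\tau/\varepsilon+\sqrt{m/\varepsilon}\;\Theta\lesssim\sqrt k\,\Theta.\qquad\square$$

We apply the lemma to the primal and dual systems. In the notation of (2.5), it is likely that, for all $w\ge0$ with $s(w)+\bar e\ge0$,
$$\|w-w_*\|\lesssim k^{3/2}(\tau+\bar\gamma), \tag{3.3}$$
$$\|w-w_*\|\lesssim\sqrt k\,\Big(\varepsilon+\frac\tau\varepsilon+\frac{\bar\gamma}{\varepsilon^2k}\Big). \tag{3.4}$$
In (3.4) the integer $m\in[m_0,\varepsilon_0k]$ is given in advance, and the constant does not depend on it.

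## 4. Estimation of the speed of convergence

**THEOREM 4.1.** *For the model problem (2.4) with the levels (2.2), the pointwise residual method $R_0$ satisfies, with probability at least $1-\eta$,*
$$E(R_0)\asymp\min\{N^2\delta,\ \delta^{1/3}\}.$$
*The lower estimate holds for every point of $W_*(\sigma)$ when the supplied data happen to equal the exact data.*

**PROOF.** Take $m=\max\{m_0,\lceil k\delta^{1/3}\rceil\}$. Then $\delta\le\varepsilon^3$ and $\delta/\varepsilon^2\asymp\min\{k^2\delta,\delta^{1/3}\}$. Let
$$Z=\{w\ge0\mid s(w)\ge-3\delta\mathbf 1,\ \langle q,w\rangle\le4\delta k\}.$$
Since points of $W_*(\sigma)$ have $\|w\|_1\le2k$, condition (2.2) gives $W_*(\sigma)\subseteq Z$. For $w\in Z$ we take $\bar e=3\delta\mathbf 1$, and (2.5) gives $\bar\gamma\le10\delta k$.

*Step 1: the upper estimate.* It is likely that for all $w\in Z$, in both the primal and dual systems,
$$\|w-w_*\|\lesssim\sqrt k\,\delta/\varepsilon^2,\qquad[x]_m\lesssim\sqrt m\,\delta/\varepsilon^2. \tag{4.1}$$
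Indeed, if $k\delta^{1/3}\ge1$, then $\varepsilon^3\asymp\delta$ and Lemma 3.3(b) applies. Otherwise $m=m_0$ and Lemma 3.3(a) applies. This proves the upper estimate.

*Step 2: the method lowers the norm substantially.* Put $\lambda=2C_0\varepsilon^{3/2}$, and replace the cost $c$ in (2.1) by $c+\lambda\mathbf 1$. The new pair is solvable, because $u_*$ and $v_*$ remain feasible.

Let $v=(\alpha+z',y')$ be any feasible vector of the new dual problem. Let $t'\ge0$ consist of the first $k$ components of $c+\lambda\mathbf 1+B^Tv$. Then
$$-A^Tz'-(A'')^Ty'+t'=\lambda\mathbf 1.$$
This is the dual version of (2.6), with $\tau=0$ and $\gamma'=\langle b,y'\rangle+\langle a,t'\rangle$. By Lemma 3.2 it is likely that, for all such $v$,
$$2C_0\varepsilon\sqrt m=\lambda\sqrt k\le C_0\sqrt m\,\big(\varepsilon+\gamma'/(\varepsilon^2k)\big),$$
that is, $\gamma'\ge\varepsilon^3k$.

On the other hand, (2.4) gives $-\langle d,v\rangle=\langle c+\lambda\mathbf 1,u_*\rangle-\gamma'$. By strong duality, there is $u\ge0$ with $Bu\le d$ and
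$$\langle c,u-u_*\rangle+\varepsilon^3k\le\lambda(\|u_*\|_1-\|u\|_1).$$
Here $\langle c,u-u_*\rangle\ge0$, since $u_*$ is optimal for $c$. Put
$$\theta=\frac{\delta k/4}{\langle c,u-u_*\rangle+\varepsilon^3k}\le\frac14,\qquad u_\theta=u_*+\theta(u-u_*),\qquad L=\frac{\delta k}{8C_0\varepsilon^{3/2}}.$$
Then $u_\theta$ is feasible and
$$0\le\langle c,u_\theta-u_*\rangle\le\delta k/4,\qquad\|u_\theta\|_1\le\|u_*\|_1-L. \tag{4.2}$$
It is likely that $\|\alpha\|_1\ge k/4$. For exact data, (4.2) then shows that $(u_\theta,v_*)\in W(\sigma)$. Hence every point of $W_*(\sigma)$ has $\|w\|_1\le f_*-L$.

*Step 3: such a decrease requires a long displacement.* Let $m'=Km$, where the integer $K=K(\eta)\ge2$ will be chosen below. The thresholds $N_0$ and $\delta_0$ are chosen afterwards, so that $m'\le k/2$.

Let $Q$ be the projection onto the right singular vectors of $A$ belonging to $\nu_1,\dots,\nu_{m'}$. Put $h=A^{-T}(I-Q)\mathbf 1$, so that $\mathbf 1=Q\mathbf 1+A^Th$. Orthogonal invariance and (F3) give
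$$\mathbb E\|Q\mathbf 1\|^2=m',\qquad\mathbb E\|h\|^2=\mathbb E\sum_{j>m'}\nu_j^{-2}\le\frac{k^2}{m'-1}.$$
The distribution of $h$ is orthogonally invariant, and $h$ is independent of $(D,\omega)$. Apply Lemma 3.1 with $F=h^T$, and then (4.1). It is likely that, for all $w\in Z$,
$$\begin{aligned}\|u_*\|_1-\|u\|_1&\le-\langle\mathbf 1,z\rangle=-\langle Q\mathbf 1,z\rangle-\langle h,e-Dx\rangle\\&\lesssim\sqrt{m'}\,\|z\|+\frac k{\sqrt{m'}}\big(\delta\sqrt k+\sqrt\varepsilon\,[x]_m\big)\\&\lesssim\sqrt{Km}\,\|z\|+\frac L{\sqrt K}.\end{aligned}$$
The concealed constants do not depend on $K$.

Add the corresponding inequality for $v$, and choose $K$ so large that the last terms contribute at most $L/4$. We obtain
$$w\in Z,\quad\|w\|_1\le f_*-L/2\quad\Longrightarrow\quad\|w-w_*\|\gtrsim L/\sqrt m\asymp\sqrt k\,\delta/\varepsilon^2. \tag{4.3}$$
Together with Step 2, this proves the lower estimate. □

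We can now answer the question of [11] about the size of $M$ for this model.

**THEOREM 4.2.** *For the model problem (2.4), $M\asymp N^{5/2}$ with probability at least $1-\eta$.*

**PROOF.** Let $\tau$ be the maximum on the right of (2.3), and take $\bar e=\tau\mathbf 1$. Then $\bar\gamma\le(1+2k)\tau$, and (3.3) gives $M\lesssim k^{5/2}$.

For the converse, take $\delta<k^{-3}$ in the preceding proof. Then $m=m_0$, so neither the events used there nor the vector $u$ of Step 2 depends on $\delta$. Put
$$\delta'=\frac{\langle c,u_\theta-u_*\rangle}{\|\alpha\|_1}\le\delta,\qquad w=\big(u_\theta+(\delta'A^{-1}\mathbf 1,0),\ v_*\big).$$
The first $k$ components of $c$ form the vector $-A^T\alpha$, so $\langle q,w\rangle=0$. The first $k$ primal constraints are violated by at most $\delta$. As $\delta\to0$ we have $w\to w_*$. Since $a,b>0$, for small $\delta$ the other constraints hold and $w\ge0$.

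The added vector changes $\|w\|_1$ by at most $\delta k\|A^{-1}\|\lesssim\delta k^2$, whereas $L\asymp\delta k^{5/2}$. For large $k$, therefore, $\|w\|_1\le f_*-L/2$. By (4.3), $\|w-w_*\|\gtrsim\delta k^{5/2}$, while the maximum in (2.3) is at most $\delta$. □

## 5. The limit of accuracy for all methods

The next theorem concerns the error on the random problem itself. The method may be designed for the distribution (2.4), in which the optimal basis is fixed and hence known.

**THEOREM 5.1.** *For every method $R$ and the model problem (2.4), with probability at least $1-\eta$,*
$$E(R)\gtrsim\min\{N\delta,\ \delta^{1/2}\}.$$
*The constant does not depend on $R$. The estimate holds even if only data with $\tilde B=B$ and $\tilde c=c$ are admitted.*

**PROOF.** Take $m=\lceil K\max\{1,k\sqrt\delta\}\rceil$, with $K=K(\eta)$ large. Then $\delta/\varepsilon^2\le K^{-2}$.

Let $Y$ and $Y'$ be the spans of the left and right singular vectors of $A$ belonging to $\nu_1,\dots,\nu_m$. By (F1), (F4) and (F5), with probability at least $1-\eta/2$,
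$$\|A''\|\le3,\qquad\nu_m\le C_1\varepsilon,\qquad\nu_{m+1}\ge\varepsilon/C_1,\qquad\|y\|_1\ge\tfrac12\sqrt k\,\|y\|\ \text{ on }Y.$$
Fix such a matrix $B$, and fix $\alpha$ and $\beta$. This determines $c$.

*Step 1: many displacements that barely change the data.* The orthogonal projection of the cube $[-\delta,\delta]^k$ onto $Y$ has support function $\delta\|y\|_1$. It therefore contains the ball in $Y$ of radius $\delta\sqrt k/2$.

Put $r=\delta\sqrt k/(8C_1\varepsilon)$. By comparison of volumes, the ball of radius $4r$ in $Y'$ contains $2^m$ points $\hat z^j$ at mutual distances at least $2r$. Since $A\hat z^j\in Y$ and $\|A\hat z^j\|\le\delta\sqrt k/2$, there is $e^j\in[-\delta,\delta]^k$ whose projection onto $Y$ is $A\hat z^j$.

Put $z^j=A^{-1}e^j$. Its projection onto $Y'$ is $\hat z^j$, and so
$$\|z^i-z^j\|\ge2r\quad(i\ne j),\qquad\|z^j\|\le4r+C_1\delta\sqrt k/\varepsilon.$$
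Consequently the vectors $\chi^j=(z^j,-A''z^j)$ satisfy $\|\chi^j\|\le H:=8C_1\delta\sqrt k/\varepsilon$.

*Step 2: disjoint translates.* The right-hand side in (2.4) is a linear function $d(\zeta)=(Aa,\ A''a+b)$ of $\zeta=(a,b)$, and $d(\chi^j)=(e^j,0)$.

Let $\Omega\subseteq[0,1]^{2k}$ be the set of $\zeta$ for which $\|R(B,\tilde d,c)-w_*\|<r$ whenever $\|\tilde d-d(\zeta)\|_\infty\le\delta$. It is Lebesgue measurable, as the complement of a projection of a Borel set.

The sets $\Omega+\chi^j$ are pairwise disjoint. Indeed, suppose that $\zeta+\chi^i=\zeta'+\chi^j$ with $\zeta,\zeta'\in\Omega$ and $i\ne j$. Then the single vector $\tilde d=d(\zeta+\chi^i)$ is admissible for both problems. Their solutions are at least $\|z^i-z^j\|\ge2r$ apart, so one output cannot be at distance less than $r$ from both.

*Step 3: comparison of volumes.* Suppose that $\Omega$ has volume at least $\eta/2$. Let $\pi(\zeta)$ be the distance, in the norm $\|\cdot\|_1$, from $\zeta$ to $[0,1]^{2k}$. Put $\theta=H/\sqrt k$. Integration in each coordinate gives
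$$\int_{R^{2k}}e^{-\pi(\zeta)/\theta}\,d\zeta=(1+2\theta)^{2k}\le e^{4H\sqrt k},\qquad\int_{[0,1]^{2k}}\pi(\zeta+\chi^j)\,d\zeta\le\frac{H^2}2.$$
By Jensen's inequality on $\Omega$,
$$\int_{\Omega+\chi^j}e^{-\pi(\zeta)/\theta}\,d\zeta\ge\frac\eta2\exp\Big(-\frac{H\sqrt k}{\eta}\Big).$$
Summing over the $2^m$ disjoint sets, and using $H\sqrt k=8C_1m\delta/\varepsilon^2$, we obtain
$$m\ln2\le\ln\frac2\eta+\frac{5H\sqrt k}\eta\le\ln\frac2\eta+\frac{40C_1m}{\eta K^2}.$$
Since $m\ge K$, this is false for large $K$.

Thus $\Omega$ has volume less than $\eta/2$. By Fubini's theorem, with probability at least $1-\eta$,
$$E(R)\ge r/\sqrt N\asymp\delta/\varepsilon\asymp\min\{N\delta,\delta^{1/2}\}.\qquad\square$$

It remains to attain this bound without losing the guarantee of [11] on other problems. Take $w^0=(u^0,v^0)\in W_*(\sigma)$ and put $\mu=4\delta(1+\|w^0\|_1/N)$. The *corrected method* $R_1$ returns a saddle point $w^1$, over $u\ge0$ and $v\ge0$, of
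$$\langle\tilde c,u\rangle+\langle v,\tilde Bu-\tilde d\rangle+\mu\|u-u^0\|_1-\mu\|v-v^0\|_1. \tag{5.1}$$
If there is none, it returns $w^0$. Finding a saddle point of (5.1) is one further LP problem. This is a symmetric regularization of the Lagrange function with non-Euclidean norms, of the type studied by Popov [13], centred at $w^0$.

**THEOREM 5.2.** *Assume the levels (2.2). For every fixed solvable problem (2.1), $\rho(w^1,W_*)=O(\delta)$ as $\delta\to0$. For the model problem (2.4), with probability at least $1-\eta$,*
$$E(R_1)\lesssim\min\{N\delta,\ \delta^{1/2}\}.$$

**PROOF.** Let $w_*$ be any point of $W_*$, and let $\tilde s$ denote $s$ formed from the approximate data. Suppose that $f_*\le N$ or $\|w^0\|_1\ge f_*/2$. This holds always for the model problem, and for small $\delta$ for any fixed solvable problem. Then
$$\|\tilde s(w_*)-s(w_*)\|_\infty\le\delta(1+f_*/N)\le\mu/2.$$
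In particular $\tilde s(w_*)\ge-\mu\mathbf 1$. Hence (5.1) is bounded above in $v$ at $u=u_*$, and bounded below in $u$ at $v=v_*$. By LP duality it has a saddle point.

The optimality conditions give a subgradient $\psi$ of $\mu\|\cdot-w^0\|_1$ at $w^1$ such that $s'=\tilde s(w^1)+\psi$ satisfies $s'\ge0$ and $\langle w^1,s'\rangle=0$. Thus $\langle w^1-w_*,\,s'-s(w_*)\rangle\le0$. By skew-symmetry and convexity,
$$\mu\big(\|w^1-w^0\|_1-\|w_*-w^0\|_1\big)\le\langle\psi,w^1-w_*\rangle\le\frac\mu2\|w^1-w_*\|_1.$$
The triangle inequality now gives $\|w^1-w_*\|_1\le4\|w^0-w_*\|_1$. The first assertion follows from [11, Theorem 3.2].

For the model problem, $\|w^0\|_1\le f_*\le N/2$. Hence $\mu\le6\delta$ and $\|w^1\|_1\le4.5N$, so that $s'=s(w^1)+\bar e$ with $\|\bar e\|_\infty\le\tau:=12\delta$. Since $\langle w^1,s'\rangle=0$, the quantity (2.5) satisfies
$$\bar\gamma=-\langle\bar e,w^1-w_*\rangle\le24\,\delta\sqrt k\,\|w^1-w_*\|.$$
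Write $\ell=\|w^1-w_*\|/\sqrt k$. From (3.3) and (3.4),
$$\ell\lesssim k\delta+k^2\delta\,\ell,\qquad\ell\lesssim\varepsilon+\frac\delta\varepsilon+\frac\delta{\varepsilon^2}\,\ell.$$

If $k^2\delta$ is below a small constant depending on $\eta$, the first inequality gives $\ell\lesssim k\delta$. Otherwise take $m=\lceil K\max\{1,k\sqrt\delta\}\rceil$, with $K\ge m_0$ so large that the last term of the second inequality can be absorbed. Then $\ell\lesssim\varepsilon\lesssim\min\{k\delta,\sqrt\delta\}$. □

## 6. Conclusion

For the model problem (2.4) with the error levels (2.2), we have found, up to constant factors, the error of the pointwise residual method (Theorem 4.1), the constant $M$ (Theorem 4.2) and the smallest error available to any method (Theorems 5.1 and 5.2). The residual method loses accuracy because it controls complementarity through a single inequality. Minimization of the norm spends the slack in that inequality on the constraints with the smallest multipliers. One further LP problem removes this loss and retains the estimate $O(\delta)$ for every solvable problem.

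The model problem is almost surely nondegenerate, so our estimates describe the effect of high dimension rather than of exact degeneracy. We have not optimized the constants or treated matrix errors larger than $\delta/N$. It would be of interest to find the corresponding exponents for sparse matrices and for degenerate planted solutions.
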